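\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\LARGE \bf Asymptotic Solution to All Orders of the\\[4pt] Dynamic Programming Equations for\\[4pt] Small-Noise Output Feedback\\[27pt]}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.}
We solve, to all orders in the noise amplitude $\e$, the problem of optimally regulating a smooth discrete-time system with $n$ states near an equilibrium from noisy outputs. The noises are Gaussian, the measurement noise is nondegenerate, the linearization satisfies the usual LQG conditions, and the running cost has a nondegenerate, well separated global minimum at the equilibrium. The dynamics need not be invertible, and the process noise may be degenerate. For each $d$ we construct a polynomial compensator with $\binom{n+d}{d}-1$ states whose cost per step is within $O(\e^{2d+2})$ of the infimum over all causal policies. This holds for bounded running costs and horizons between $\e^{-2d-2}$ and $e^{c/\e^2}$. Under a global condition, and with periodic restarts, it holds for the infinite horizon average cost. For generic data no smooth stabilizing compensator with fewer states is as accurate. In the noise-free limit the feedback is the one given by the local stable manifold of the bidirectional Hamiltonian dynamics, and the first correction is a constant offset.

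\vspace{8pt}
\noindent
{\small \bf AMS numbers: 93E20, 49L20, 93E11, 93C55, 93C10}

\section{Introduction}

The local theory of the nonlinear optimal regulator says that the linear-quadratic regulator is the first term of a series. Al'brekht \cite{Al61} computed the series degree by degree, and Lukes \cite{Lu69} justified it in continuous time. In discrete time Navasca (\cite{Na02}, \cite{Na03}) obtained the local solution of the Dynamic Programming Equations (DPE) from the stable manifold of the bidirectional Hamiltonian dynamics, including the case in which zero is a closed loop eigenvalue. These results assume that the state is measured exactly. When only a noisy output is available, the linear theory gives the LQG compensator, and one would like to know whether it too is the first term of a series. Now the argument of the DPE is the conditional law of the state, which in general has no finite-dimensional description \cite{HMS83}. Moreover, the control affects the quality of later measurements, so estimation and control cannot be designed separately. This is the dual effect (\cite{Fe60}, \cite{BT74}).

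Our main result, Theorem \ref{main}, is that such a series exists and is asymptotically correct to every order. We assume small Gaussian noise, nondegenerate in the measurement, the LQG conditions on the linearization, and a running cost bounded below by $c\min(|x|^2+|u|^2,1)$. The series is computed from two Riccati equations and a sequence of linear equations. Its truncation at degree $d$ is a compensator with $\binom{n+d}{d}-1$ states. For a bounded running cost, an initial state near the equilibrium, and horizons between $\e^{-2d-2}$ and $e^{c/\e^2}$, no causal policy improves on this compensator by more than $O(\e^{2d+2})$ per step. Some upper limit on the horizon is unavoidable under local hypotheses, since Gaussian noise eventually drives the state out of any small neighborhood. We remove the limit under global conditions. We also show that for generic data the number of states is minimal among smooth stabilizing compensators.

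For a fully observed state, small-noise expansions go back to Fleming \cite{Fl71}. The deterministic feedback loses $O(\e^4)$ on a finite horizon (\cite{MCGW20}, \cite{MBLD24}), and Krener \cite{Kr19} extended Al'brekht's formal series to noise that vanishes at the equilibrium. For filtering without control, Picard \cite{Pi91} analyzed the extended Kalman filter. Kurisaki (\cite{Ku26a}, \cite{Ku26b}) obtained finite recursions, also in terms of cumulants, for expansions in small system noise, and higher order approximations of the minimum energy estimator are given in \cite{BRS26}. The filter in our compensator is of the same kind. For control with noisy outputs there are the approximate dual controller of \cite{TBM73}, the first order analysis of \cite{RCK17}, and the bounds for certainty equivalent policies in \cite{BMNO26}. We know of no earlier result that identifies the optimal cost or policy of the general nonlinear problem beyond the LQG term.

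We follow the lesson of \cite{Na03} that each part of the dynamics should be used only in the direction in which it contracts. The conditional law is described by its cumulant generating function, a function of the costate, and is propagated forward. The cost is propagated backward. Neither the dynamics nor the error covariance is ever inverted. The main difficulty is the comparison with an arbitrary policy, which need not keep the system near the equilibrium. We condition on the true state about $\log^2\e$ steps in the past and show that the result does not depend on that state, to all orders, while the recent data are moderate. (Finite windows are used for general partially observed problems in \cite{KY22}.) Then we cut off the relative cost at a level so low that every large excursion pays for the error it causes.

Section 2 formulates the problem, and Section 3 contains two lemmas on formal series. In Section 4 we construct the series and then state and prove the optimality theorem. Section 5 treats the relation with the stable manifold, the dual effect, and the minimal dimension. Section 6 applies the theorem to the average cost.

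\section{Nonlinear Dynamics with Noisy Output}

Consider the dynamics
\[
x_{k+1}=f(x_k,u_k,\e w_k),\qquad y_{k+1}=h(x_{k+1})+\e v_{k+1},\qquad k\geq0,
\]
where $x\in\R^n$ and $u,y,w$ have any fixed positive dimensions. The vectors $w_k,v_k$ are standard Gaussian and are independent of each other and of $x_0$. A \emph{policy} chooses $u_k$ as a Borel function of $y_1,\ldots,y_k$. It may depend on $\e$ and on the horizon $T$. Its cost is
\[
J_T=\E\sum_{k=0}^{T-1}l(x_k,u_k).
\]
We assume the following throughout.
\begin{enumerate}
\item[(A1)] The maps $f,h,l$ are Borel and are $\mathcal C^\infty$ near the origin, with
\begin{gather*}
f=Ax+Bu+Gw+f^{[2]}+\cdots,\qquad h=Cx+h^{[2]}+\cdots,\\
l=l^{[2]}+l^{[3]}+\cdots,\qquad l^{[2]}=\tfrac12x'Qx+x'Su+\tfrac12u'Ru .
\end{gather*}
The superscript $[i]$ marks a homogeneous polynomial of degree $i$.
\item[(A2)] The pairs $(A,B)$ and $(A,G)$ are stabilizable, and $(C,A)$ is detectable.
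\item[(A3)] For some $c>0$ we have $l(x,u)\geq c\min(|x|^2+|u|^2,1)$ everywhere.
\end{enumerate}
The matrices $A$ and $GG'$ may be singular. We call a matrix \emph{stable} if its eigenvalues lie in the open unit disc, and we write $|a|_P^2=a'Pa$. The letters $c$ and $\bar c$ denote small and large positive constants that may change from line to line.

We use two standard facts; see \cite[Ch.~4]{AM79} and its dual. First, the control Riccati equation has a unique stabilizing solution $P\geq0$. With $\tR=R+B'PB$ and $K=-\tR^{-1}(B'PA+S')$, the matrix $A+BK$ is stable and
\begin{equation}\label{dare}
l^{[2]}(x,u)+\tfrac12|Ax+Bu|_P^2-\tfrac12|x|_P^2=\tfrac12|u-Kx|_{\tR}^2 .
\end{equation}
Second, for $\Sigma\geq0$ put
\begin{equation}\label{kalman}
\begin{gathered}
\Pi=A\Sigma A'+GG',\qquad V=I+C\Pi C',\qquad L=\Pi C'V^{-1},\\
\Sigma^+=\Pi-LVL',\qquad M=(I-LC)A,\qquad H=A'C'V^{-1}.
\end{gathered}
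\end{equation}
The iterates of $\Sigma\mapsto\Sigma^+$ from $0$ converge exponentially to the unique fixed point $\bar\Sigma\geq0$ at which $M$ is stable. The optimal LQG cost per step is $\gamma_1\e^2$, where
\begin{equation}\label{lqg}
\gamma_1=\tfrac12\tr(G'PG)+\tfrac12\tr(K'\tR K\bar\Sigma).
\end{equation}

We mostly work in the scaled variables $(X,U,Y)=(x,u,y)/\e$, with
\[
f_\e=\e^{-1}f(\e\,\cdot),\qquad h_\e=\e^{-1}h(\e\,\cdot),\qquad l_\e=\e^{-2}l(\e\,\cdot).
\]
Then $X_{k+1}=f_\e(X_k,U_k,w_k)$ and $Y_{k+1}=h_\e(X_{k+1})+v_{k+1}$. We abbreviate $l_k=l_\e(X_k,U_k)$. The centered Gaussian density with covariance $V$ is $\varphi_V$, and $\varphi=\varphi_I$.

\section{Formal Series and Gaussian Integrals}

A \emph{series} is a formal power series $g=\sum_{j\geq0}\e^jg_j$ whose coefficients are polynomials. It has \emph{type} $s\in\mathbb Z$ if every monomial of $g_j$ has one of the degrees $j+s,\ j+s-2,\ldots$. The monomials of degree exactly $j+s$ form its \emph{principal part} $[g]$. The Taylor series in $\e$ of $f_\e$ and $h_\e$ have type $1$, and that of $l_\e$ has type $2$. In formal computations the functions stand for these series.

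Types add under multiplication, differentiation lowers the type by one, and type $s$ implies type $s+2$. The type is preserved when series of type $1$ are substituted for variables, and when some variables are averaged against a centered Gaussian law. If $g$ has type $1$, then $\e g(\cdot/\e)$ is a power series in the original variables and $\e^2$, and setting $\e=0$ in it leaves the terms of the principal part.

The first lemma is a form of the classical linked cluster property. We prove it by a flow equation, in the manner of \cite{Po84}.

\begin{lemma}\label{cluster}
Let $\Phi(a,b)$ and $\theta(\lambda,b)$ have type $2$. Suppose either that $\theta=O(\e)$, or that $\Phi=O(\e)$ and $\theta$ is a fixed quadratic form in $\lambda$. Then $\log\big(e^{\theta(\partial_a,b)}e^{\Phi}\big)$ is a series of type $2$.
\end{lemma}

\begin{proof}
In both cases $e^{t\theta(\partial_a,b)}e^\Phi=e^{\Phi_0}(1+O(\e))$, where the second factor has coefficients polynomial in $(t,a,b)$. Its logarithm $\Psi=\sum_rt^r\Psi^r$ is therefore defined, with $\Psi^0=\Phi$, and
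\[
\partial_t\Psi=e^{-\Psi}\,\theta(\partial_a,b)\,e^{\Psi}.
\]
Write $\theta=\sum\theta_\alpha(b)\lambda^\alpha$. Then $(r+1)\Psi^{r+1}$ is a sum of terms $\theta_\alpha\prod_i\partial_a^{\alpha_i}\Psi^{r_i}$ with $\sum\alpha_i=\alpha$, $\alpha_i\neq0$ and $r_i\leq r$. The factor $\theta_\alpha$ has type $2-|\alpha|$. By induction $\partial_a^{\alpha_i}\Psi^{r_i}$ has type $2-|\alpha_i|$, hence also type $|\alpha_i|$. So every $\Psi^r$ has type $2$. Put $t=1$.
\end{proof}

A \emph{formal law} on $\R^n$ is a cumulant generating function
\[
\psi(\lambda)=\lambda'm+\tfrac12\lambda'\Sigma\lambda+\theta(\lambda),
\]
where $\Sigma\geq0$ and $\theta=O(\e)$ is a series with $\theta(0)=0$. A \emph{test function} is a smooth function all of whose derivatives grow at most exponentially, or a formal power series in $\e$ with such coefficients. With $Z$ standard Gaussian, put
\[
\la\psi,g\ra=\E\,\big(e^{\theta(\partial)}g\big)(m+\Sigma^{1/2}Z).
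\]
Thus $\la\psi,e^{\lambda'X}\ra=e^{\psi(\lambda)}$.

\begin{lemma}\label{unique}
Consider a finite sum of functionals $g\mapsto\E[q(Z)(\partial^\alpha g)(a(Z))]$, with $q$ polynomial and $a$ affine. If it vanishes on all $e^{\lambda'X}$, $\lambda\in\R^n$, then it vanishes on all test functions.
\end{lemma}

\begin{proof}
By analytic continuation it vanishes for imaginary $\lambda$, and so on Schwartz functions by Fourier inversion. A cut-off and dominated convergence give the rest.
\end{proof}

\section{Optimality Theorem for the Output Feedback Regulator}

We first solve Bayes' rule and the DPE in formal series. Next we show that the truncated filter is stable and describes the true conditional law under any policy. We then compute the cost of a smooth compensator and prove the theorem.

\subsection{The Cumulant Filter}

We use formal laws of the form
\begin{equation}\label{psi}
\psi(\lambda)=\sum_{i\geq2}\e^{i-2}\sigma^{[i]}(\lambda)+\sum_{i\geq1}\e^{i-1}\xi^{[i]}(\lambda),
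\qquad \sigma^{[2]}=\tfrac12\lambda'\Sigma\lambda,\quad \xi^{[1]}=\lambda'm .
\end{equation}
The coefficients of the $\sigma^{[i]}$ are treated as constants and those of the $\xi^{[i]}$ as variables. So $\psi$ has type $2$ in $(\lambda,\xi)$. We identify $\xi^{[1]}$ with $m$.

Give each coefficient of $\xi^{[i]}$ the \emph{weight} $i-1$, and all other variables the weight $0$. A series $g$ is \emph{admissible} if each monomial of $g_j$ has total weight at most $j$. This means that $\xi^{[i]}$ enters only through $\e^{i-1}\xi^{[i]}$.

For a control $U$ and a new output $Y$, put $\bar m=Am+BU$, $\iota=Y-C\bar m$, and
\[
(\mathcal Kg)(X)=\E_w\big[g(X^+)\,\varphi(Y-h_\e(X^+))\big],\qquad X^+=f_\e(X,U,w),
\]
expanded in powers of $\e$.

\begin{lemma}\label{filter}
There is a formal law $\psi^+$ of the form \eqref{psi}, with parameters $\sigma^+$ and $\xi^+=F(\xi,U,Y)$, and there is $p=\varphi_V(\iota)(1+O(\e))$, such that
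\begin{equation}\label{bayes}
\la\psi,\mathcal Kg\ra=p\,\la\psi^+,g\ra
\end{equation}
for all test functions. They have the following properties.
\begin{enumerate}
\item[(a)] Each $F^{[i]}$ has type $1$, and $\e^{i-1}F^{[i]}$ is admissible. The $\sigma^{[i]+}$ do not depend on $(\xi,U,Y)$. All coefficients are polynomials in $\sigma$, $V^{-1}$ and the Taylor coefficients of $f$ and $h$.
\item[(b)] $\Sigma^+$ is given by \eqref{kalman}. For $i\geq3$, the difference $\sigma^{[i]+}-\sigma^{[i]}\circ M'$ depends only on $\sigma^{[2]},\ldots,\sigma^{[i-1]}$.
\item[(c)] $F^{[1]}_0=\bar m+L\iota$. For $i\geq1$, the difference $F_0^{[i]}-\xi^{[i]}\circ M'$ is a linear function of $\xi^{[1]},\ldots,\xi^{[i-1]},U,Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e^\Phi$ be the average of $\mathcal Ke^{\lambda'X}$ over $X=m+\Sigma^{1/2}Z$. At order zero the Kalman formulas give
\[
\Phi_0=\lambda'(\bar m+L\iota)+\tfrac12\lambda'\Sigma^+\lambda+\log\varphi_V(\iota),
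\qquad \nabla_m\Phi_0=M'\lambda+H\iota .
\]
Weighting the law of $(X,w)$ by the order zero integrand gives $e^{\Phi_0}$ times another Gaussian law. Its mean is linear in $(\lambda,m,U,Y)$, its covariance does not depend on these variables, and both are polynomial in $\Sigma$, $V^{-1}$ and the data. The rest of the integrand is the exponential of a series of type $2$ that is $O(\e)$. Averaging against a Gaussian law with mean $a$ and covariance $\Gamma$ is the operator $\exp(\frac12\partial_a'\Gamma\partial_a)$. So $\Phi$ has type $2$ by the second case of Lemma \ref{cluster}.

By the first case, $\Psi=\log(e^{\theta(\partial_m)}e^\Phi)$ has type $2$. It is admissible because $\theta$ is. Define $p=e^{\Psi|_{\lambda=0}}$ and $\psi^+=\Psi-\Psi|_{\lambda=0}$. Then \eqref{bayes} holds for exponentials, and Lemma \ref{unique} extends it to test functions.

A coefficient of $\psi^+$ of degree $i$ in $\lambda$ has type $2-i$ in $(\xi,U,Y)$. It is therefore $\e^{i-2}$ times a constant, absent if $i=1$, plus $\e^{i-1}$ times a series of type $1$. This gives the form \eqref{psi} and proves (a).

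Finally, let $\eta(\lambda)$ be a homogeneous polynomial of positive degree. Adding $\e^r\eta$ to $\psi$, with $r\geq1$, changes $\Psi$ by $\e^re^{-\Phi_0}\eta(\partial_m)e^{\Phi_0}+O(\e^{r+1})$. So it changes $\psi^+$ by
\begin{equation}\label{variation}
\e^r\big[\eta(M'\lambda+H\iota)-\eta(H\iota)+\text{terms of lower degree in }(\lambda,\iota)\big]+O(\e^{r+1}).
\end{equation}
Together with the formula for $\Phi_0$, this proves (b) and (c).
\end{proof}

By Taylor's formula, \eqref{bayes} persists when power series in $\e$ are substituted for $\xi$, so it can be iterated. Let $\sigma_t$ be the iterates of $\sigma\mapsto\sigma^+$ from $\sigma_0=0$. By (b) and induction on $i$, each $\sigma_t^{[i]}$ converges exponentially to a limit $\bar\sigma^{[i]}$, and $\bar\sigma^+=\bar\sigma$. For $i\geq3$ the limit is the unique solution of a linear equation. \emph{From now on $\sigma=\bar\sigma$ unless stated otherwise.}

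\subsection{Series Solution of the Dynamic Programming Equations}

Define the conditional running cost and the transition operator by
\begin{align*}
\ell(\xi,U)&=\la\psi,l_\e(\cdot,U)\ra,\\
(\mathcal Pg)(\xi,U)&=\big\la\psi,\E_{w,v}\,g\big(F(\xi,U,h_\e(X^+)+v)\big)\big\ra=\int g(F(\xi,U,Y))\,p\,dY .
\end{align*}
The brackets act on $X$ only, and the last equality is \eqref{bayes} for the test function $1$. Integrating \eqref{bayes} in $Y$ gives, for polynomials $q$,
\begin{equation}\label{tower}
\mathcal P\la\psi,q\ra=\la\psi,\E_wq(X^+)\ra .
\end{equation}
The moment $\mu_\alpha(\xi)=\la\psi,X^\alpha\ra$ is a sum of products of cumulants, and a cumulant of order $i$ has type $2-i$. So $\mu_\alpha$ is admissible of type $|\alpha|$, with $[\mu_\alpha]=m^\alpha$. It follows that $\ell$ is admissible of type $2$ and that $\mathcal P$ preserves admissibility and type.

The DPE for the relative cost $\pi$, the feedback $\kappa$ and the cost per step $\gamma$ are
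\begin{equation}\label{dpe}
\mathcal Q(\xi,\kappa(\xi))=\pi(\xi)+\gamma,\qquad
\frac{\partial\mathcal Q}{\partial U}(\xi,\kappa(\xi))=0,\qquad\text{where }\mathcal Q=\ell+\mathcal P\pi .
\end{equation}

\begin{lemma}\label{series}
The equations \eqref{dpe} have a unique solution in which $\pi$ and $\kappa$ are admissible of types $2$ and $1$, $\pi(0)=0$, $\pi_0=\frac12|m|_P^2$ and $\kappa_0=Km$. It has $\gamma=\gamma_1+\gamma_2\e^2+\gamma_3\e^4+\cdots$, with $\gamma_1$ as in \eqref{lqg}.
\end{lemma}

\begin{proof}
By \eqref{dare} and \eqref{tower},
\begin{equation}\label{Q0}
\mathcal Q_0=\pi_0+\gamma_1+\tfrac12|U-Km|^2_{\tR},
\end{equation}
which settles order zero. Let $\mathcal A_j$ be the finite-dimensional space of polynomials in $\xi$ whose monomials have weight at most $j$ and degree $j+2,j,\ldots$. By \eqref{Q0}, $\kappa_j$ does not occur in the first equation at order $j\geq1$. That equation reads
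\begin{equation}\label{homological}
\pi_j(\xi)-\E\,\pi_j(\mathbb A\xi+\mathbb B\iota)+\text{constant}=\text{a known element of }\mathcal A_j .
\end{equation}
Here the constant is the coefficient of $\e^j$ in $\gamma$, the vector $\iota$ has density $\varphi_V$, and $\mathbb A\xi+\mathbb B\iota$ is $F_0$ evaluated at $U=Km$, $Y=C\bar m+\iota$.

By Lemma \ref{filter}(c), $\mathbb A$ is block lower triangular. Its diagonal blocks are $A+BK$ and $\xi^{[i]}\mapsto\xi^{[i]}\circ M'$, $i\geq2$, and they are stable. So the averaging operator in \eqref{homological} preserves $\mathcal A_j$ and does not raise degrees. On the terms of top degree it is composition with $\mathbb A$. Modulo constants its eigenvalues are therefore products of eigenvalues of $\mathbb A$, and none equals $1$. Thus \eqref{homological} determines $\pi_j$ and the constant. For odd $j$ the space $\mathcal A_j$ consists of odd polynomials, and the constant is zero.

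The second equation at order $j$ expresses $\tR\kappa_j$ through $\pi_0,\ldots,\pi_j$ and $\kappa_0,\ldots,\kappa_{j-1}$. The result has the required weights and degrees because $\partial\mathcal Q/\partial U$ is admissible of type $1$.
\end{proof}

For an admissible series put $g^{(d)}=\sum_{j<d}\e^jg_j$. The \emph{filter of order $d$} is the map $F^{(d)}$ with components $\sum_{j\leq d-i}\e^jF_j^{[i]}$, $1\leq i\leq d$. These truncations involve only $\xi^{[1]},\ldots,\xi^{[d]}$, that is,
\[
\nu_d=\binom{n+d}{d}-1
\]
variables. Admissibility and induction in time give the following rule.

\begin{enumerate}
\item[(T)] Let $F$ and $F^{(d)}$ start from the same state and receive inputs that agree modulo $\e^d$. Then their values of $\e^{i-1}\xi^{[i]}$, $i\leq d$, agree modulo $\e^d$ at all times, and so do the values of $g$ and $g^{(d)}$ for any admissible $g$.
\end{enumerate}

The \emph{compensator of order $d$} is, in the original variables,
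\begin{equation}\label{comp}
z_{k+1}=\e F^{(d)}\Big(\frac{z_k}\e,\frac{u_k}\e,\frac{y_{k+1}}\e\Big),\qquad u_k=\e\kappa^{(d)}\Big(\frac{z_k}\e\Big),\qquad z_0=0 .
\end{equation}
The right-hand sides are polynomials of degree at most $d$ in $(z,u,y,\e)$, even in $\e$. For $d=1$ this is the LQG compensator.

\subsection{Cut-off and Stability of the Filter}

Fix an even integer $N\geq2$, let $\e$ be small, and put
\[
\tau=\lceil\log^2\e\rceil,\qquad\rho=\tau^2 .
\]
We write $\tO(\e^s)$ for a quantity bounded by $\bar c\,\tau^{\bar c}\e^s$, and $O(\e^\infty)$ for one that is $O(\e^s)$ for every $s$. For example, $e^{-c\tau}=O(\e^\infty)$. In this subsection and the next, all bounds are uniform in time, in the policy and in the law of $x_0$.

\begin{lemma}\label{stable}
Run the filter of order $N$ with a parameter $\e'\in[0,\e]$ in place of $\e$, using either $\bar\sigma$ or $\sigma_t$ at time $t$. Suppose that the inputs are bounded by $\rho$, that $\xi_0=O(\rho)$, and that neither depends on $\e'$. Then $\xi_t=O(\rho)$, and each derivative of $\xi_t$ in $\e'$ is $\tO(1)$. Two such solutions with the same inputs and the same $\e'$ differ by $O(\rho e^{-ct})$.
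\end{lemma}

\begin{proof}
By Lemma \ref{filter}(c), the matrix $\partial F_0/\partial\xi$ at $\bar\sigma$ is stable, so it is a contraction in some norm. On the ball of radius $\rho^2$ the remaining terms of $F^{(N)}$ and their derivatives in $\xi$ are $\tO(\e)$. Since $\sigma_t\to\bar\sigma$, after a fixed number of steps the recursion has Lipschitz constant at most some $\beta<1$ on that ball, and it maps $0$ to a point of size $O(\rho)$. Hence $\xi_t=O(\rho)$.

Replacing $\sigma_t$ by $\bar\sigma$ changes a step by $O(\rho e^{-ct})$, which gives the last claim. A derivative in $\e'$ satisfies the linearized recursion, forced by a polynomial in the inputs and the lower derivatives. It is $\tO(1)$ by induction on its order.
\end{proof}

Given any policy, let $\xi_k$ be the state of the filter of order $N$ that starts at $0$ and is driven by the projections of $U_k$ and $Y_{k+1}$ onto the balls of radius $\rho$. We call it the \emph{cut-off filter} and write $m_k=\xi_k^{[1]}$. It is a function of $Y_1,\ldots,Y_k$, and $\xi_k=O(\rho)$ always.

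\subsection{The Conditional Law}

For $k\geq\tau$ let $\mathcal G_k=\sigma(X_{k-\tau},Y_1,\ldots,Y_k)$ and define the events
\begin{align*}
\mathcal E_k&=\{|X_{k-\tau}|,\ |U_j|,\ |Y_{j+1}|\leq\rho\ \text{ for }k-\tau\leq j<k\}\in\mathcal G_k,\\
\Omega_k&=\mathcal E_k\cap\{|X_{j+1}|,\ |w_j|\leq\rho^2\ \text{ for }k-\tau\leq j<k\},\\
\Gamma_k&=\Omega_k\cap\{|X_k-m_k|,\ |w_k|,\ |v_{k+1}|\leq\rho^{1/4}\}.
\end{align*}

\begin{lemma}\label{window}
For every multi-index $\alpha$,
\[
\E\big[(X_k^\alpha-\mu_\alpha^{(N)}(\xi_k))\,1_{\Omega_k}\,\big|\,\mathcal G_k\big]=\tO(\e^N).
\]
Moreover, $\Prob(\Omega_k\setminus\Gamma_k)=O(\e^\infty)$.
\end{lemma}

\begin{proof}
Condition on $\mathcal G_k$, assume that $\mathcal E_k$ holds, and renumber the times $k-\tau,\ldots,k$ as $0,\ldots,\tau$. Now $X_0$, the controls and the outputs are fixed. Each control is a function of earlier outputs, so by Bayes' rule $(w_0,\ldots,w_{\tau-1})$ has a density proportional to $e^{-\mathcal S_\e}$, where
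\[
\mathcal S_\e=\frac12\sum_{j<\tau}\big(|w_j|^2+|Y_{j+1}-h_\e(X_{j+1})|^2\big).
\]
Choose $\Theta$ with $A+G\Theta$ stable and substitute $w_j=\omega_j+\Theta X_j$. This is a triangular bijection that preserves Lebesgue measure, and
\begin{equation}\label{omega}
X_{j+1}=f_\e(X_j,U_j,\omega_j+\Theta X_j).
\end{equation}

\emph{Expansion of the integrand.} Put $\|\omega\|=\max_j|\omega_j|$. The proof of Lemma \ref{stable} applies to \eqref{omega}, on a ball of radius $\rho^3$. It shows that for $\|\omega\|=O(\rho^2)$ and any parameter $\e'\in[0,\e]$, we have $X_j=O(\|\omega\|+\rho)$, and each derivative of $X_j$ in $\e'$ is $\tO(1)$. Consequently
\[
\{\|\omega\|\leq c\rho^2\}\subset\Omega_k\subset\{\|\omega\|\leq\bar c\rho^2\}.
\]
On the larger set $\mathcal S_{\e'}-\mathcal S_0=\tO(\e)$, and Taylor's formula gives
\begin{equation}\label{taylor}
X_\tau^\alpha e^{-\mathcal S_\e}=e^{-\mathcal S_0}\Big(\sum_{j<N}\e^jq_j(\omega)+\tO(\e^N)\Big).
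\end{equation}
The $q_j$ are polynomials of degree at most $|\alpha|+3j$ that are $\tO(1)$ on the unit ball. Restriction to lines gives $|q_j(\omega)|\leq\tO(1)(1+|\omega|)^{|\alpha|+3j}$ everywhere.

\emph{The Gaussian weight.} The function $\mathcal S_0$ is a nonnegative quadratic polynomial in $\omega$. Its quadratic part is obtained by setting $X_0$, $U$ and $Y$ to zero. In that case
\[
X_{j+1}=MX_j+(I-LC)Gw_j+L\,CX_{j+1}.
\]
Since $M$ is stable, $\sum|X_j|^2$, and hence $\sum|\omega_j|^2$, is at most $\bar c\sum(|w_j|^2+|CX_{j+1}|^2)$. So the Hessian of $\mathcal S_0$ is at least $cI$, uniformly in $\tau$. Also $\mathcal S_0(0)=O(\tau\rho^2)$. The Gaussian law $\mathcal N$ with density proportional to $e^{-\mathcal S_0}$ therefore has covariance at most $\bar cI$ and mean $O(\sqrt\tau\rho)=o(\rho^2)$.

It follows that $\int|q_j|\,d\mathcal N=\tO(1)$ and that the set $\{\|\omega\|>c\rho^2\}$ contributes $O(\e^\infty)$ to this integral. Integrate \eqref{taylor} over $\Omega_k$ and divide by the same expression for $\alpha=0$, where $q_0=1$. We find that, up to $\tO(\e^N)$, the conditional mean of $X_\tau^\alpha$ given $\Omega_k$ is the sum of the first $N$ terms of the formal quotient
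\begin{equation}\label{quotient}
\int X_\tau^\alpha e^{-\mathcal S_\e}\,d\omega\Big/\int e^{-\mathcal S_\e}\,d\omega,
\end{equation}
in which the integrands are expanded in $\e$ and integrated over the whole space.

\emph{Identification with the filter.} Integrate in the order $\omega_{\tau-1},\ldots,\omega_0$. For fixed $X_j$ the passage from $\omega_j$ to $w_j$ is a translation, so each integration applies one operator $\mathcal K$, up to a constant factor. By \eqref{bayes}, the quotient \eqref{quotient} is $\la\psi_\tau,X^\alpha\ra$, where $\psi_t$ is the formal filter started from $\psi_0=\lambda'X_0$. Its constants are the $\sigma_t$.

Let $\tilde\xi_t$ be the filter of order $N$ with the constants $\sigma_t$ and the same initial state. By (T), the first $N$ terms of $\la\psi_\tau,X^\alpha\ra$ form the Taylor polynomial in $\e$ of $\mu_\alpha^{(N)}(\tilde\xi_\tau)$, computed with $\sigma_\tau$. By Lemma \ref{stable} the Taylor remainder is $\tO(\e^N)$. The same lemma shows that $\tilde\xi_\tau$ is within $O(\e^\infty)$ of the cut-off filter, whose inputs in the window are unaltered on $\mathcal E_k$. Since $\sigma_\tau^{[i]}-\bar\sigma^{[i]}=O(\e^\infty)$ for each $i$, the first claim follows.

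Finally, given $\Omega_k$, the law of $\omega$ is at most $2\mathcal N$, and $X_\tau$ is within $\tO(\e)$ of its order zero term. Under $\mathcal N$ that term is Gaussian, with the bounded covariance $\Sigma_\tau$ and with mean $m_k+\tO(\e)$. As $\rho^{1/4}=\sqrt\tau$, Gaussian tail bounds give the second claim.
\end{proof}

The formal DPE now yield an identity for the true process. We write $\E[a;\chi]$ for $\E[a1_\chi]$.

\begin{lemma}\label{step}
Let $k\geq\tau$, and let $\chi$ be an event determined by $Y_1,\ldots,Y_k$ on which $|m_k|+|U_k|=O(\sqrt\rho)$. Then
\begin{multline*}
\E\big[l_k+\pi^{(N)}(\xi_{k+1})-\pi^{(N)}(\xi_k)-\gamma^{(N)};\chi\cap\Gamma_k\big]\\
=\tfrac12(1+\tO(\e))\,\E\big[|U_k-\kappa^{(N)}(\xi_k)|_{\tR}^2;\chi\cap\Gamma_k\big]+\tO(\e^N).
\end{multline*}
\end{lemma}

\begin{proof}
On $\chi\cap\Gamma_k$ the vectors $U_k$ and $Y_{k+1}$ are $O(\sqrt\rho)$, so they are not cut off. Up to $\tO(\e^N)$, we may replace $l_k+\pi^{(N)}(\xi_{k+1})$ there by its Taylor polynomial of degree $N-1$ in $\e$, which is a polynomial in $(X_k,w_k,v_{k+1},\xi_k,U_k)$. For this polynomial, replacing $\Gamma_k$ by $\Omega_k$ costs $O(\e^\infty)$, by the Cauchy--Schwarz inequality. Average over $w_k$ and $v_{k+1}$, which are independent of the rest, and use Lemma \ref{window} to replace each $X_k^\alpha$ by $\mu_\alpha^{(N)}(\xi_k)$. These are the operations that define $\ell+\mathcal P\pi$. Hence
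\[
\E\big[l_k+\pi^{(N)}(\xi_{k+1})-\mathcal Q^{(N)}(\xi_k,U_k);\chi\cap\Gamma_k\big]=\tO(\e^N).
\]
Expand $\mathcal Q^{(N)}(\xi_k,\cdot)$ about $\kappa^{(N)}(\xi_k)$. By \eqref{dpe}, its value there is $\pi^{(N)}(\xi_k)+\gamma^{(N)}+\tO(\e^N)$ and its gradient is $\tO(\e^N)$. By \eqref{Q0}, its Hessian is $\tR+\tO(\e)$ on balls of radius $O(\rho)$.
\end{proof}

\subsection{The Cost of a Smooth Compensator}

\begin{definition}
A smooth stabilizing compensator of dimension $\nu$ is a policy
\[
z_{k+1}=a(z_k,y_{k+1},\e),\qquad u_k=b(z_k,\e),\qquad z_0=0\in\R^\nu,
\]
where $a$ and $b$ are Borel, are smooth near the origin and vanish there, and the closed loop linearized at the origin with $\e=0$ is stable.
\end{definition}

The compensator \eqref{comp} is one. Indeed, in the coordinates $x-z^{[1]},z^{[1]},\ldots,z^{[d]}$ its linearized loop is block triangular, with diagonal blocks $M$, $A+BK$ and $z^{[i]}\mapsto z^{[i]}\circ M'$.

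Given a smooth stabilizing compensator, we run alongside it the filters $\xi_k^{(d)}$ of orders $d\leq N$. They start at $0$ and are driven by $(U_k,Y_{k+1})$ without cut-off.

\begin{lemma}\label{loop}
For each smooth stabilizing compensator there are $r,c>0$ and $k_0=O(\tau)$ with the following property. If $|x_0|\leq r$ and $T\leq e^{c/\e^2}$, then there is an event $\Lambda$ of probability $1-O(\e^\infty)$ such that:
\begin{enumerate}
\item[(a)] For $k_0\leq k\leq T$ and $i\leq d\leq N$, we have $\xi_k^{(d)}1_\Lambda=O(1)$ and $\e^{i-1}(\xi_k^{(N)}-\xi_k^{(d)})^{[i]}1_\Lambda=O(\e^d)$ in every $L^q$, $q<\infty$.
\item[(b)] If $l$ is bounded, then
\begin{multline*}
J_T=T\e^2\big(\gamma^{(N)}+\tO(\e^N)\big)+O(\E|x_0|^2)+\tO(\e^2)\\
+\frac{\e^2}2(1+\tO(\e))\sum_{k_0\leq k<T}\E\big[|U_k-\kappa^{(N)}(\xi_k^{(N)})|^2_{\tR};\Lambda\big].
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
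The vector $\zeta_k=(x_k,z_k,\e\xi_k^{(1)},\ldots,\e\xi_k^{(N)})$ obeys a recursion that is smooth in $(\zeta_k,\e w_k,\e v_{k+1},\e)$ near the origin, fixes the origin, and has a stable linear part. Let $\Lambda$ be the event that $\e|w_j|,\e|v_{j+1}|\leq r$ for all $j<T$. For small $r$ there is $\beta<1$ such that, on $\Lambda$,
\begin{equation}\label{iss}
|\zeta_k|\leq\bar c\beta^k|x_0|+\bar c\,\e\sum_{j<k}\beta^{k-j}(1+|w_j|+|v_{j+1}|),\qquad k\leq T .
\end{equation}
The probability of the complement of $\Lambda$ is at most $\bar c\,Te^{-r^2/(4\e^2)}$, which is $O(\e^\infty)$ for small $c$. By \eqref{iss}, for $k\geq\tau$ the variables $\zeta_k/\e$, $U_k$ and $Y_k$ have uniform Gaussian tails on $\Lambda$.

Let $\delta_{i,k}=\e^{i-1}|(\xi_k^{(N)}-\xi_k^{(d)})^{[i]}|1_\Lambda$, in a norm in which composition with $M'$ is a contraction. By Lemma \ref{filter}, the derivative of the $i$th component of $F^{(d)}$ in $\xi^{[j]}$ is divisible by $\e^{j-i}$ for $j>i$. For $j=i$ it is composition with $M'$ up to a multiple of $\e$. Hence, for some $\beta<1$,
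\[
\delta_{i,k+1}\leq\beta\delta_{i,k}+Z_k\Big(\sum_{i<j\leq d}\delta_{j,k}+\e\sum_{j\leq i}\delta_{j,k}+\e^d\Big),
\]
where every moment of $Z_k$ is bounded for $k\geq\tau$. Suppose that all $\delta_{j,k}$ are $O(\e^s)$ in every $L^q$ from some time on, with $s<d$. This is true for $s=0$ from time $\tau$. H\"older's inequality then gives the bound $O(\e^{s+1})$ for $i=d,d-1,\ldots,1$ in turn, each after a further delay of $\tau$ steps. This proves (a), with $k_0=(N^2+2)\tau$.

For (b), fix $k_0\leq k<T$ and let $\chi=\{|m_k|+|U_k|\leq\sqrt\rho\}$. Outside an event of probability $O(\e^\infty)$, the variables $\zeta_j/\e,U_j,Y_j,w_j$ are at most $\rho^{1/4}$ for $k-\tau\leq j\leq k$. Then $\xi_k-\xi_k^{(N)}=O(\e^\infty)$ by Lemma \ref{stable}. So $\Lambda\cap\chi\cap\Gamma_k$ has probability $1-O(\e^\infty)$ by Lemma \ref{window}. Events of probability $O(\e^\infty)$ are negligible, because $l_k=O(\e^{-2})$ and $\xi_k=O(\rho)$ always, and the other variables have bounded moments on $\Lambda$. Now sum the identity of Lemma \ref{step} over $k$ and multiply by $\e^2$. The terms $\pi^{(N)}$ telescope and contribute $\tO(\e^2)$. By \eqref{iss}, the first $k_0$ steps cost $O(\E|x_0|^2)+\tO(\e^2)$.
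\end{proof}

\subsection{The Optimality Theorem}

With the numbers $\gamma_j$ of Lemma \ref{series}, put
\[
\bar J_d=\gamma_1\e^2+\gamma_2\e^4+\cdots+\gamma_d\e^{2d}.
\]

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and let $d\geq1$. There are $r,c,\bar c>0$ such that the following hold for all small $\e>0$.
\begin{enumerate}
\item[(i)] For every policy, every law of $x_0$ and every horizon $T$,
\[
J_T\geq T(\bar J_d-\bar c\,\e^{2d+2})-\e+c\sum_{k<T}\E\min(|u_k-u_k^*|^2,\e^2).
\]
Here $u_k^*=\e\kappa^{(N)}(\xi_k)$ is the control that the series assigns to the cut-off filter of order $N=2d+2$.
\item[(ii)] If $l$ is bounded, $|x_0|\leq r$ and $T\leq e^{c/\e^2}$, then the compensator \eqref{comp} of order $d$ satisfies
\[
J_T\leq T(\bar J_d+\bar c\,\e^{2d+2})+\bar c\,\E|x_0|^2+\e .
\]
\end{enumerate}
In particular, under the conditions of {\rm(ii)} and for $T\geq\e^{-2d-2}$, both the optimal cost per step and the cost per step of \eqref{comp} equal $\bar J_d+O(\e^{2d+2})$.
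\end{theorem}

\begin{proof}
Take $N=2d+2$, so that $\e^2(\gamma^{(N)}+\tO(\e^N))=\bar J_d+O(\e^{2d+2})$.

For \eqref{comp} we have $U_k=\kappa^{(d)}(\xi_k^{(d)})$. Since $\kappa$ is admissible, Lemma \ref{loop}(a) gives $(U_k-\kappa^{(N)}(\xi^{(N)}_k))1_\Lambda=O(\e^d)$ in $L^2$. Lemma \ref{loop}(b) then gives (ii).

For (i), fix any policy and define
\begin{gather*}
\hat l_k=\min(l_k,3\rho),\qquad \hat\pi_k=\min(\pi^{(N)}(\xi_k),\rho),\\
\Delta_k=\hat l_k+\hat\pi_{k+1}-\hat\pi_k-\gamma^{(N)},\qquad e_k=\min(|U_k-\kappa^{(N)}(\xi_k)|^2,1).
\end{gather*}
Since $\pi^{(N)}(\xi_k)=\frac12|m_k|_P^2+\tO(\e)$, we always have $-1\leq\hat\pi_k\leq\rho$ and $\Delta_k\geq-2\rho$.

Let $k\geq\tau$, and put $a_k=\frac12|Am_k+BU_k|_P^2$ and $b_k=l^{[2]}(m_k,U_k)$. By (A3) the form $l^{[2]}$ is positive definite, so $b_k\geq2c_1(a_k+b_k)$ for a fixed $c_1\in(0,\frac12)$. If $\Gamma_k$ holds and $|m_k|+|U_k|=O(\sqrt\rho)$, then the innovation $\iota$ is $O(\rho^{1/4})$, and hence
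\begin{equation}\label{rough}
l_k=b_k+O(\rho^{3/4}),\qquad\pi^{(N)}(\xi_{k+1})=a_k+O(\rho^{3/4}).
\end{equation}
We split $\Gamma_k$ according to the event $\chi=\{a_k+b_k\leq(1+c_1)\rho\}$, which is determined by the outputs.

On $\chi\cap\Gamma_k$ we have \eqref{rough}, with $a_k\leq(1-c_1)\rho$ and $b_k\leq2\rho$. So $\hat l_k=l_k$ and $\hat\pi_{k+1}=\pi^{(N)}(\xi_{k+1})$, while $\hat\pi_k\leq\pi^{(N)}(\xi_k)$. Lemma \ref{step} gives, for some $c\in(0,1)$,
\[
\E[\Delta_k-ce_k;\chi\cap\Gamma_k]\geq-\tO(\e^N).
\]

On $\Gamma_k\setminus\chi$ we claim that $\Delta_k\geq1$. This is clear if $l_k\geq3\rho$. Otherwise (A3) gives $|X_k|+|U_k|=O(\sqrt\rho)$, so \eqref{rough} applies. Since $a_k+b_k>(1+c_1)\rho$ and $b_k\geq2c_1\rho$,
\[
\hat l_k+\hat\pi_{k+1}\geq b_k+\min(a_k,\rho)-O(\rho^{3/4})\geq(1+c_1)\rho-O(\rho^{3/4}).
\]
As $\hat\pi_k\leq\rho$, the claim follows.

It remains to pay for the complement of $\Gamma_k$. There is $c_2>0$ such that $\Omega_k$ holds whenever $|X_j|+|U_j|$ and the noises are at most $c_2\rho$ for $k-\tau\leq j\leq k$. Let $p_j=\Prob(|X_j|+|U_j|>c_2\rho)$. By Lemma \ref{window}, the complement of $\Gamma_k$ has probability at most $p_{k-\tau}+\cdots+p_k+O(\e^\infty)$. Altogether,
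\begin{equation}\label{delta}
\E\Delta_k\geq c\,\E e_k-\tO(\e^N)-3\rho\,(p_{k-\tau}+\cdots+p_k).
\end{equation}
On the other hand, (A3) gives $\E l_k\geq\E\hat l_k+c_3\rho^2p_k$ for some $c_3>0$. Sum over $k<T$, using \eqref{delta} for $k\geq\tau$ and $\Delta_k\geq-2\rho$ for $k<\tau$. We get
\begin{multline*}
\e^{-2}J_T\geq T\big(\gamma^{(N)}-\tO(\e^N)\big)+c\sum_{k<T}\E e_k-O(\tau\rho)\\
+\big(c_3\rho^2-3\rho(\tau+1)\big)\sum_{k<T}p_k .
\end{multline*}
The last term is nonnegative because $\rho=\tau^2$, and $\e^2\tau\rho=o(\e)$. This proves (i).
\end{proof}

Part (i) identifies the optimal controls as well as the optimal cost. On a horizon $T\geq\e^{-2d-2}$, any policy whose cost per step is at most $\bar J_d+O(\e^{2d+2})$ agrees with the series up to $O(\e^{d+1})$, in truncated mean square averaged over time.

The series need not converge, even for analytic data. For the scalar dynamics $x^+=\e w$ and $l=x^2/(1+x^2)+u^2/(1+u^2)$, the optimal control is zero and $\gamma_j=(-1)^{j-1}(2j-1)!!$.

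\section{Some Properties}

\subsection{The Stable Manifold and the Dual Effect}

Let $\pi^\circ$ and $\kappa^\circ$ be the local optimal cost and feedback of the noise-free, fully observed problem $x^+=f(x,u,0)$. The graph of the gradient of $\pi^\circ$ is the local stable manifold of the bidirectional Hamiltonian dynamics \cite{Na03}. Their Taylor series are Al'brekht's series \cite{Na02}.

\begin{theorem}\label{dual}
The principal parts $[\pi]$ and $[\kappa]$ are the Taylor series of $\e^{-2}\pi^\circ(\e m)$ and $\e^{-1}\kappa^\circ(\e m)$. In particular there is a constant vector $u_*$ such that the compensator of order $2$ uses the feedback
\begin{equation}\label{second}
u=K\hat x+\kappa^{\circ[2]}(\hat x)+\e^2u_*,\qquad \hat x=z^{[1]}.
\end{equation}
If $f$ is linear and $l$ is quadratic near the origin, then
\begin{equation}\label{offset}
u_*=-\tR^{-1}B'\big(I-(A+BK)'\big)^{-1}g .
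\end{equation}
Here $g$ is the gradient at $x=0$ of the LQG cost \eqref{lqg}, computed with $Dh(x)$ in place of $C$.
\end{theorem}

\begin{proof}
Since $[\mu_\alpha]=m^\alpha$, we have $[\ell]=l_\e(m,U)$ and $[\mathcal P\pi]=[\pi]([F](\xi,U,\hat Y))$, where $\hat Y=h_\e(f_\e(m,U,0))$. Taking $q=X$ in \eqref{tower} shows that the first component of $[F](\xi,U,\hat Y)$ is $f_\e(m,U,0)$. So the deterministic series solve the principal part of \eqref{dpe}. That part has only one solution with the given terms of order zero, by the argument for \eqref{homological}. This proves the first claim. The polynomial $\kappa_1$ has only the degrees $2$ and $0$, which gives \eqref{second}.

Now let $f$ be linear and $l$ quadratic. Write $\xi^{[2]}=\frac12\lambda'\Xi\lambda$ and $\tilde\pi=\la\psi,\frac12|X|_P^2\ra$. By \eqref{dare} and \eqref{tower},
\[
\ell+\mathcal P\tilde\pi-\tilde\pi=\gamma_1+\tfrac12|U-Km|_{\tR}^2+\tfrac\e2\tr(K'\tR K\Xi).
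\]
Translate $X$ by $m$ and $X^+$ by $\bar m$. This removes $m$ and $U$ from Bayes' rule and replaces $h_\e$ by $h_\e(\bar m+\cdot)$, whose linear part is $Dh(\e\bar m)$. Hence, at order zero,
\[
\Xi^+=M\Xi M'+\dot\Sigma(\bar m)+\text{a term linear in }\iota,
\]
where $\dot\Sigma(\bar m)$ is the derivative of $\Sigma^+$ in \eqref{kalman} with respect to $C$, in the direction $D^2h(0)\bar m$.

Let $W=K'\tR K+M'WM$. The variation of the fixed point $\bar\Sigma$ satisfies $\delta\Sigma=M\,\delta\Sigma\,M'+\dot\Sigma$, so $g'\bar m=\frac12\tr(W\dot\Sigma(\bar m))$. Let $b$ solve $b=(A+BK)'(b+g)$. For $\pi=\tilde\pi+\frac\e2\tr(W\Xi)+\e b'm$, normalized by a constant, we obtain
\[
\mathcal Q-\pi=\gamma_1+\tfrac12|U-Km|^2_{\tR}+\e(b+g)'B(U-Km)+O(\e^2).
\]
So \eqref{dpe} holds modulo $\e^2$ with $\kappa=Km-\e\tR^{-1}B'(b+g)$. By uniqueness this is \eqref{offset}.
\end{proof}

Formula \eqref{offset} isolates the dual effect. The regulator shifts its operating point by an amount of order $\e^2$ toward the region where the sensor is more useful. For a scalar system $\dot\Sigma(\bar m)=-2\bar\Sigma^2Ch''(0)\bar m$, so $u_*\neq0$ whenever $BKGCh''(0)\neq0$.

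In general the offset measures the exact price of certainty equivalence. Apply $u=\kappa^\circ(\hat x)$, with $\hat x$ taken from the filter of any order $d\geq2$, and choose $N\geq\max(d,4)$. By Lemma \ref{loop}(a), $U_k-\kappa^{(N)}(\xi_k^{(N)})=-\e u_*+O(\e^2)$ in $L^2$ on $\Lambda$. For bounded $l$, $x_0=0$ and $\e^{-4}\leq T\leq e^{c/\e^2}$, Lemma \ref{loop}(b) gives
\[
J_T/T=\bar J_2+\tfrac12|u_*|^2_{\tR}\,\e^4+o(\e^4).
\]
Raising the order of the filter does not reduce this loss.

\subsection{Minimal Dimension}

Let $\mathcal D$ be the set of triples consisting of the Taylor polynomials of degree $d$ of $f$ and $h$, subject to (A2), and a positive definite form $l^{[2]}$. It is open. It is connected, because replacing $A$ by $tA$, $0\leq t\leq1$, preserves (A2), and (A2) always holds when $A=0$.

\begin{theorem}\label{minimal}
For each $d\geq1$ there is a nonzero real analytic function on $\mathcal D$ such that the following holds off its zero set. Let $x_0=0$ and $T=\lceil\e^{-2d-2}\rceil$. Every smooth stabilizing compensator with
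\[
J_T/T\leq\bar J_d+o(\e^{2d})
\]
has dimension at least $\nu_d=\binom{n+d}d-1$.
\end{theorem}

\begin{proof}
We may replace $l$ by $\min(l,1)$. Let $\nu$ be the dimension of the compensator and take $N=2d+2$.

\emph{The cost determines the input-output map.} Fix $t\geq1$. By Lemma \ref{loop}(b), there is $k\geq k_0+t$, depending on $\e$, with
\[
\E\big[|u_k-\e\kappa^{(N)}(\xi_k^{(N)})|^2;\Lambda\big]=o(\e^{2d}).
\]
The difference in this formula is $D_t(\zeta_{k-t},\e\omega,\e)$, where $\omega$ collects the noises of the last $t$ steps and $D_t$ is smooth near the origin. The vector $\omega$ is independent of $\zeta_{k-t}$, and by \eqref{iss} we have $|\zeta_{k-t}|\leq\bar c\,\e$ with probability at least $\frac12$. So there are points $\zeta^\e=O(\e)$ with
\[
\int_{|\omega|\leq1}|D_t(\zeta^\e,\e\omega,\e)|^2\,d\omega=o(\e^{2d}).
\]
By Taylor's formula and the equivalence of norms on polynomials of degree at most $d$, the derivatives in the middle argument satisfy $\e^{|\alpha|}\partial^\alpha D_t(\zeta^\e,0,\e)=o(\e^d)$ for $|\alpha|\leq d$. Hence $D_t(0,\cdot,0)$ vanishes through degree $d$.

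In this last function set the process noise to zero. The map from the measurement errors to $(y_1,\ldots,y_t)$ is triangular with identity diagonal, so it is a local diffeomorphism. By (T) and induction on $t$, we conclude that the given compensator and \eqref{comp}, both with $\e=0$, define maps $(y_1,\ldots,y_t)\mapsto u_t$ that agree through degree $d$.

\emph{A rank bound.} We use a Hankel map, as in realization theory \cite[Ch.~3]{Is95}. Take $t=\nu_d$. To a first order variation of $(y_1,\ldots,y_t)$ at $0$, assign the resulting variations of $u_t,\ldots,u_{t+2n}$, expanded through degree $d-1$ in $y_{t+1},\ldots,y_{t+2n}$. This linear map is the same for the two compensators. It factors through the variation of the state at time $t$, so its rank is at most $\nu$. We show that its rank is $\nu_d$ under three conditions:
\begin{enumerate}
\item[(1)] the linearization of \eqref{comp} at $\e=0$ is controllable from $y$;
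\item[(2)] $(M',H)$ is controllable;
\item[(3)] $M$ is invertible and $(K,M)$ is observable.
\end{enumerate}

By (1), every variation $\delta\xi$ of the state of \eqref{comp} at time $t$ occurs. Suppose that a nonzero one is mapped to zero. Let $i\leq d$ be the least index with $\eta=\delta\xi^{[i]}\neq0$. We use the scaled variables and keep only principal parts, so that the power of $\e$ counts the degree in the later outputs. By assumption the variations of the controls are $O(\e^d)$. Initially $\delta\psi=\e^{i-1}\eta+O(\e^i)$. By \eqref{variation}, or by the Kalman formula if $i=1$, after $s\leq2n$ steps
\[
\delta\psi(\lambda)=\e^{i-1}\big[\eta(M'^s\lambda+\lambda_s)-\eta(\lambda_s)\big]+O(\e^i),
\qquad\lambda_s=\sum_{j=1}^sM'^{j-1}H\iota_{t+j}.
\]
Here the $\iota_{t+j}$ are the innovations at order zero. They are an invertible linear function of the later outputs. By Theorem \ref{dual}, $[\kappa]$ depends only on $m$. Therefore
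\[
\delta U_{t+s}=\e^{i-1}KM^s\nabla\eta(\lambda_s)+O(\e^i),
\]
and the leading term must vanish. Take $\iota_{t+j}=0$ for $j>n$. By (2), $\lambda_n$ is arbitrary, and $KM^s\nabla\eta(\lambda_n)=0$ for $n\leq s<2n$. By (3), $\nabla\eta=0$, a contradiction. So $\nu\geq\nu_d$.

\emph{The conditions are generic.} By the implicit function theorem, the stabilizing solutions $P$ and $\bar\Sigma$ are real analytic on $\mathcal D$. By Lemma \ref{filter}, so are the matrices in (1)--(3). Each condition is thus the nonvanishing of an analytic function, formed from sums of squares of minors. Since $\mathcal D$ is connected, it suffices to satisfy each condition at one point.

Take $f=Ax+Gw$, where $A$ is diagonal and its entries are the reciprocals of the first $n$ primes. Let $G$ and $S$ have first column $(1,\ldots,1)'$ and all other columns zero. Let $Q=(n+1)I$, $R=I$ and $h=\delta\tilde h$, where $\tilde h$ has linear part $\tilde C$. Then $K=-S'$. As $\delta\to0$, we have $M\to A$, $H/\delta\to A'\tilde C'$ and $\bar\Sigma\to\Sigma_*$, where $\Sigma_*>0$ is the controllability Gramian of $(A,G)$. So (3) holds for small $\delta$, and (2) holds for small $\delta\neq0$ if the first row of $\tilde C$ is $(1,\ldots,1)$.

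For (1), note that at $\delta=0$ the filter is $\xi^{[i]+}=\xi^{[i]}\circ A'$, and $\bar\sigma^{[i]}=0$ for $i\geq3$. Differentiate \eqref{bayes} in $Y$, with $g=e^{\lambda'X}$, at $\xi=0$. As $\delta\to0$ we find
\[
\delta^{-1}\frac{\partial\psi^+}{\partial Y}\longrightarrow\E\,\tilde h_\e(\Sigma_*\lambda+\Sigma_*^{1/2}Z)-\E\,\tilde h_\e(\Sigma_*^{1/2}Z).
\]
So the input matrix of the linearized filter, divided by $\delta$, tends to the map $Y\mapsto(Y'\tilde h^{[i]}(\Sigma_*\lambda))_{i\leq d}$. Choose $\tilde h$ so that the first component of $\tilde h(\Sigma_*\lambda)$ is $\sum_{1\leq|\alpha|\leq d}\lambda^\alpha$. The monomials $\lambda^\alpha$ are eigenvectors of composition with $A'$, and their eigenvalues are distinct. Hence the limiting pair is controllable, and (1) holds for small $\delta\neq0$.
\end{proof}

In particular, if the data avoid the exceptional set for every $d$, then no smooth stabilizing compensator is optimal to all orders.

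\section{Application to the Average Cost Problem}

Fix any $x_0\in\R^n$ and let
\[
J^*(\e)=\inf\ \limsup_{T\to\infty}\frac{J_T}T,
\]
where the infimum is over all policies. On an infinite horizon we must be able to recover from rare large disturbances. Either of the following conditions suffices.
\begin{enumerate}
\item[(G1)] The cost $l$ is bounded. For each $r>0$ there are a time $t_0$, independent of $\e$, and a policy such that $\Prob(|x_{t_0}|>r)=O(\e^\infty)$ uniformly in the initial state.
\item[(G2)] The cost $l$ has polynomial growth. In some norm, $|f(x,u,w)|\leq\beta|x|+\bar c(|u|+|w|)$ everywhere, with $\beta<1$.
\end{enumerate}

\begin{theorem}
Assume {\rm(A1)--(A3)} and either {\rm(G1)} or {\rm(G2)}. Then, for every $d\geq1$,
\[
J^*(\e)=\gamma_1\e^2+\gamma_2\e^4+\cdots+\gamma_d\e^{2d}+O(\e^{2d+2}).
\]
This accuracy is attained by the compensator of order $d$, with its control saturated, when it is restarted periodically after a recovery phase.
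\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{main}(i). For the upper bound, let $r$ be given by Theorem \ref{main}(ii) for the cost $\min(l,1)$, which has the same series as $l$. We alternate two phases. In a recovery phase we use the policy of (G1) for $t_0$ steps or, under (G2), the control $u=0$ for $\lceil1/\e\rceil$ steps. In a regulation phase we restart \eqref{comp} and run it for $T=\lceil\e^{-2d-3}\rceil$ steps, with the control projected onto the unit ball.

Under (G2), every moment of $x_k$ is bounded uniformly in $k$ and $\e$. So under either condition $l(x_k,u_k)$ has a bounded second moment, and events of probability $O(\e^\infty)$ contribute $O(\e^\infty)$ per step. Each recovery phase costs $O(1/\e)$ and ends in $\{|x|\leq r\}$ with probability $1-O(\e^\infty)$.

If it does, and the event $\Lambda$ of Lemma \ref{loop} holds in the next phase, then by \eqref{iss} the projection is inactive and $l\leq1$, provided $r$ was chosen small. By Theorem \ref{main}(ii), a full cycle costs at most $T(\bar J_d+O(\e^{2d+2}))+O(1/\e)$. Its length is at least $T$, and the result follows.
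\end{proof}

\end{document}
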